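# How Much Does the Kernel Matter in $K$-hop Message Passing?

Claude

*Autonomous unpublished manuscript*

## Abstract

$K$-hop message passing can use the shortest path distance kernel or the graph diffusion kernel, and KP-GNN strengthens either one with peripheral subgraphs. Their expressive power has mainly been compared on hand-picked graphs. We ask how much these choices matter on a typical regular graph: how many hops and layers does each need to give all nodes different representations? Let $\Lambda=\log_{r-1}n$. For a random $r$-regular graph and any fixed depth $L\ge2$, we prove a sharp threshold at $(L+1)K=\Lambda+(1+o(1))(24\Lambda)^{1/3}$ for the shortest path distance kernel. For the graph diffusion kernel, 24 becomes 48. Peripheral subgraphs close this gap exactly, and no peripheral subgraph encoder improves on 24. We then allow arbitrary depth and a different number of hops in every layer. Outside a window of width $O(\sqrt\Lambda)$, we determine the limiting probability of success for every such network.

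## 1 Introduction

Without node features, a 1-hop graph neural network (GNN) gives all nodes of a regular graph the same representation [3, 4]. $K$-hop message passing avoids this by aggregating from several hops at once. Feng et al. [1] distinguished two kernels for it and gave examples on which each beats the other. They also proposed KP-GNN, which encodes the subgraph induced by each hop.

Their guarantee for random regular graphs uses one layer and one kernel. It rests on a theorem of Bollobás [2], by which the sphere sizes up to radius $(\frac12+\epsilon)\log_{r-1}n$ tell all nodes apart. This leaves open what further layers contribute, and whether the kernel or the peripheral subgraph matters on a typical graph.

We answer both questions. 1) At every fixed depth $L\ge 2$, we find the number of hops needed to separate all nodes, **including the constant in the second-order term**. This term is larger by a factor of $2^{1/3}$ for graph diffusion, and peripheral subgraphs remove the difference. 2) We treat **arbitrary schedules of hops**. The layer that first detects a cycle counts twice, later layers count once, and earlier layers do not count. 3) For a bounded number of hops, we obtain **the exact limiting fraction of regular graphs** on which each model succeeds.

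## 2 $K$-hop message passing and node separation

### 2.1 Notations

Fix $r\ge3$, and put $b=r-1$ and $\Lambda=\log_b n$. Let $G$ be a uniformly random $r$-regular graph on $n$ nodes, with $rn$ even and no node or edge features. An event holds *whp* if its probability tends to 1 as $n\to\infty$.

Write $Q^k_v$ for the $k$-th hop neighbors of $v$. Under the shortest path distance kernel, these are the nodes at distance exactly $k$. Under the graph diffusion kernel, they are the endpoints of walks of length exactly $k$ from $v$. The *peripheral subgraph* is $G[Q^k_v]$.

### 2.2 Message passing with a hop schedule

A *schedule* $(K_1,\dots,K_L)$ lists the number of hops in each layer and may depend on $n$. A GNN with injective message, update and combine functions is equivalent to the following color refinement, where $c_0$ is constant:
$$c_l(v)=\Big(c_{l-1}(v),\ \big(\{\!\{c_{l-1}(u):u\in Q^k_v\}\!\}\big)_{1\le k\le K_l}\Big).$$
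The two kernels give the models **SPD** and **GD**. In the model **KP**, which may use either kernel, $c_l(v)$ also records an isomorphism invariant of each $G[Q_v^k]$, $k\le K_l$. We allow any invariant that determines the number of edges, from the edge count itself to the full isomorphism type.

**Definition 1.** *A network separates $G$ if $c_L$ is injective on the nodes of $G$.*

After separation, one more layer distinguishes $G$ from every non-isomorphic graph, since each color then lists the unique colors of the node's neighbors.

### 2.3 Expressive power at fixed depth

Put $\nu=2$ for SPD and KP, and $\nu=1$ for GD.

**Theorem 1.** *Fix $L\ge2$ and $\theta>0$. Suppose that every layer has $K$ hops, where*
$$(L+1)K=\Lambda+(\theta+o(1))\Lambda^{1/3},$$
*and put $\alpha=\nu\theta^3/24$.*

1. *If $\alpha>2$, the network separates $G$ whp. If $\alpha<2$, whp it does not.*
2. *The fraction of nodes with a unique color tends in probability to 1 if $\alpha>1$, and to 0 if $\alpha<1$.*

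The proof is in Appendices B and D. Informally, the first layer notices cycles of length $g$ up to about $2K$, and the other layers report their distance $D$ up to $(L-1)K$. A node sees about $b^{D+g}/n$ cycles for each pair $(D,g)$. These counts fluctuate by their square roots, so together they take $n^{\alpha+o(1)}$ typical values. The thresholds $\alpha=1$ and $\alpha=2$ are the pigeonhole and birthday bounds. Graph diffusion sees only the even cycles in this range, while peripheral edges reveal the odd ones.

## 3 Trading hops for layers

### 3.1 Reach and detected cycles

**Definition 2.** *The reach of layer $l$ is $R_l=2K_l+K_{l+1}+\dots+K_L$.*

**Definition 3.** *A cycle of length $g\ge3$ is detected at hop $K$ if*

- *$g\le2K$, for SPD;*
- *$g\le K$, or $g$ is even and $g\le 2K$, for GD;*
- *$g\le 2K+1$, for KP.*

*Let $\mu(K)$ be the sum of $b^g/(2g)$ over these lengths.*

### 3.2 Expressive power of a general schedule

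**Theorem 2.** *For any schedule, define*
$$K^-=\max\{K_l:R_l\ge\Lambda+70\sqrt\Lambda\},\qquad K^+=\max\{K_l:R_l>\Lambda-3\log_b\Lambda\},$$
*with $\max\emptyset=0$. In each of the three models,*
$$1-e^{-\mu(K^-)}-o(1)\ \le\ \Pr(\text{the network separates }G)\ \le\ 1-e^{-\mu(K^+)}+o(1).$$

The proof is in Appendix E. The two bounds agree whenever no reach lies between the two cutoffs.

The order of the layers matters. Let $K\to\infty$. The schedule $(K,1,\dots,1)$, used by KP-GIN$'$ in [1], has its threshold at $2K+L\approx\Lambda$. For SPD and GD, the reversed schedule needs $2K\approx\Lambda$ at any depth.

**Corollary 1.** *Fix $K$ and use $K$ hops in each of $L$ layers. The probability of separation tends to $1-e^{-\mu(K)}$ if $(L+1)K\ge\Lambda+70\sqrt\Lambda$, and to 0 if $(L+1)K\le\Lambda-3\log_b\Lambda$.*

Table 1: Limiting failure probability $e^{-\mu(K)}$ of deep networks on 3-regular graphs.

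| Model | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|
| GD | 1 | 0.135 | $1.7\times10^{-4}$ |
| SPD | 1 | 0.036 | $7.0\times10^{-6}$ |
| KP, either kernel | 0.264 | 0.0015 | $7.5\times10^{-10}$ |

### 3.3 Time complexity and limitation

A layer with $K$ hops sends $O(nb^K)$ messages, so the one-layer guarantee costs $O(n^{3/2+\epsilon})$ messages. Theorem 1 gives $n^{1+1/(L+1)+o(1)}$. The schedule $(K,1,\dots,1)$ with slowly growing $K$ gives $O(n\log n)$.

Our results assume fixed degree and injective layers, and they do not cover the optional path encoding of [1]. They are asymptotic, and we report no experiments.

## 4 Related Work

**Expressive power of multi-hop GNNs.** The three models come from [1], and shortest path aggregation is also analyzed in [5]. Distance Encoding [6] and nested GNNs [7] distinguish almost all regular graphs using radius about $\Lambda/2$.

**Random regular graphs.** Mossel and Sun [8] showed that reconstruction from complete rooted neighborhoods needs radius $(\Lambda+\log_b\log n)/2+O(1)$. Kučera [9] used shortest cycles to start a canonical labeling. Isaev et al. [10] proved that, for sufficiently large degree, color refinement makes any nontrivial coloring discrete within $2\operatorname{diam}(G)+3$ rounds. They suspect that about $\operatorname{diam}(G)$ rounds suffice, and that degree 3 is enough for their theorem. Since $\operatorname{diam}(G)\sim\Lambda$, Theorem 2 gives this round count for every fixed $r\geq 3$, though only for colorings produced by short cycles.

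**Proof techniques.** Exposing one distance level at a time is the method of [2]. Combining switchings with the Erdős–Littlewood–Offord inequality [13] also appears in [10]. Lower bounds through covering graphs go back to Angluin [14].

## 5 Conclusion

On random regular graphs, the kernel leaves the leading trade-off between hops and layers unchanged. It changes the second-order term at fixed depth and the success probability at a fixed number of hops. In both regimes, graph diffusion is the weaker kernel and peripheral edges remove the difference.

## A The configuration model and covering graphs

Give each node $r$ half-edges, and let $\pi$ be a uniform pairing of them. All our definitions apply to the resulting multigraph. We use three standard facts [11, 12].

- The multigraph is simple with probability bounded away from 0, and is then uniform. Hence whp statements transfer to $G$.
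- The numbers of cycles of fixed lengths $g\ge3$ in $G$ converge to independent Poisson variables with means $b^g/(2g)$.
- Whp, no connected subgraph of a given bounded size contains two cycles.

A non-backtracking walk from a given node is specified by its *code*, the sequence of half-edge choices. There are $rb^{\ell-1}$ codes of length $\ell$. Follow given codes of total length $O(\Lambda)$, starting each at a visited node and exposing pairs as needed. A *coincidence* is an exposure that lands on a visited node. The number of coincidences is the cycle rank of the traced graph. Each exposure is a coincidence with conditional probability $O(\Lambda/n)$, so for fixed $i$,
$$\Pr(\text{at least }i\text{ coincidences})=O\big((\Lambda^2/n)^i\big).\tag{1}$$

Let $\mathbb T$ be the $r$-regular tree covering a component of the graph, with deck group $\Pi$. Each $\gamma\ne1$ in $\Pi$ translates a line, its *axis*, by some $g\ge1$. Its *type* at $x\in\mathbb T$ is $(D,g)$, where $D$ is the distance from $x$ to the axis. Thus $d(x,\gamma x)=2D+g$. The *walk of $\gamma$* goes from $x$ to the axis and then $g$ steps along it. Its projection revisits a node, and the walk together with $D$ determines $\gamma$.

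Call $\gamma$ *visible from $x$ at depth $l$* if, for some $i\le l$,
$$g\le2K_i+1\quad\text{and}\quad 2D+g\le2(K_i+\dots+K_l)+1.$$

**Lemma 1.** *If a subgroup $\Pi'\le\Pi$ contains every element visible from $x$ at depth $l$, then $x$ has the same color $c_l$ in $\mathbb T/\Pi'$ as in $\mathbb T/\Pi$. For GD, only the elements with even $g$ are needed.*

*Proof.* We use induction on $l$. An element visible at depth $l-1$ from a node $y$ of the ball $B(x,K_l)$ is visible from $x$ at depth $l$. So the colors $c_{l-1}(y)$ agree. If also $\gamma y\in B(x,K_l+1)$, then $d(x,\gamma x)\le 2K_l+1$, so $\gamma\in\Pi'$. The induced $K_l$-balls of the two quotients are therefore isomorphic as rooted colored graphs.

For GD, $Q_x^k$ is the image of $\{y:d(x,y)\le k,\ d(x,y)\equiv k \bmod 2\}$. An element that identifies two such nodes has even $g$. $\square$

In particular, a node from which nothing is visible has the *tree color*, its color in $\mathbb T$.

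## B Proof of Theorem 1: too few hops

Put $t=(L+1)K+1-\Lambda\sim\theta\Lambda^{1/3}$. An element visible at depth $l$ has $D+g\le(l+1)K+1$.

### B.1 Colors are determined by cycle counts

Call $(D,g)$ *relevant* if $g\le2K+1$, $2D+g\le2LK+1$ and $D+g\ge\Lambda-t$. Both $g$ and $2D+g$ are then within $4t$ of their upper bounds, so there are $O(t^2)$ relevant types.

A *lollipop* of type $(D,g)$ is a walk of length $D+g$ whose nodes are distinct, except that it ends at the node reached after $D$ steps. Let $Y_{D,g}(v)$ count those starting at $v$. The *profile* $Y(v)$ consists of:

- each relevant $Y_{D,g}(v)$ with $D\le(L-1)K$;
- for each value of $2D+g$, the sum of the relevant $Y_{D,g}(v)$ with $D>(L-1)K$.

For GD, we keep only even $g$ in the profile.

Let $o$ be a lift of $v$. A *defect* at $v$ is one of the following.

- **(D1)** The walk of an element visible from $o$ at depth $L$, with $D+g<\Lambda-t$.
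- **(D2)** The walk of an element visible from $o$ at depth $L$, with at least two coincidences.
- **(D3)** The path from $o$ to some $x\in B(o,K)$ together with the walks of two elements visible from $x$ at depth $L-1$, with at least two coincidences in all.

By (1), the expected numbers of these are at most $\Lambda^{O(1)}b^{-t}$, $n^{-1+o(1)}$ and $\Lambda^{O(1)}b^{(2L+1)K}/n^2=n^{-1/(L+1)+o(1)}$, respectively.

**Lemma 2.** *Two nodes with no defects and equal profiles have the same color $c_L$.*

*Proof.* Suppose that $v$ has no defect. Every element visible from $o$ at depth $L$ has relevant type. None is a proper power, since its root would be visible with $g\le K+\frac12$. As there is no (D2), these elements correspond to the lollipops of relevant type. Also, the $K$-ball of $v$ induces a tree. So $c_L(v)$ is determined by the multisets $\{\!\{c_{L-1}(x):d(o,x)=k\}\!\}$ for $0\le k\le K$.

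Let $x\in B(o,K)$. As there is no (D3), any two elements visible from $x$ at depth $L-1$ are powers of one element. Both are visible from $o$ at depth $L$, so they are equal or inverse. By Lemma 1, either $x$ has the tree color, or it sees one pair $\gamma^{\pm1}$ and has color $\chi_{L-1}(D',g)$. Here $\chi_l(D',g)$ is the color of a node at distance $D'$ from the cycle of $\mathbb T/\langle\gamma\rangle$. For GD and odd $g$, the node has the tree color.

The number of $x$ at distance $k$ from $o$ and $D'$ from an axis depends only on $k$, $D'$ and the distance $D$ from $o$ to that axis. Hence the counts $Y_{D,g}(v)$ determine $c_L(v)$.

It remains to justify the sums in the profile. We claim that, for relevant $g$ and $D>(l-1)K$, the color $\chi_l(D,g)$ depends only on $2D+g$.

For $l=1$, the point of the cycle farthest from the node is at distance $D+g/2$, and this distance determines the sphere sizes. If $g$ is even, the graph is bipartite and there are no peripheral edges. If $g$ is odd, a walk whose length differs in parity from the distance must cross the farthest point. So the endpoints of such walks of length at most $K$, and all peripheral edges, lie within $2t+1$ of that point. This neighborhood is a tree whose distances from the node depend only on $2D+g$.

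For $l\ge2$, we have $D>K$. The $K$-ball is a tree, and the number of its nodes in hop $k$ at distance $D+i$ from the cycle does not depend on $D$. The claim follows by induction. The same count at $o$ shows that a lollipop with $D>(L-1)K$ contributes to the multisets only through $2D+g$. $\square$

### B.2 The number of typical profiles

**Lemma 3.** *There is a set $\mathcal V$ of size at most $n^{\alpha+o(1)}$ such that, for a fixed node $v$, whp $Y(v)\in\mathcal V$.*

*Proof.* Fix a relevant type. A code is a lollipop with probability $(1+O(\Lambda^2/n))\frac{r-2}{rn}$, so $\bar Y:=\mathbb EY_{D,g}\le b^{D+g-\Lambda}$.

Condition on one lollipop, and call its nodes and edges old. The lollipops whose last edge is new have expected number at most $\bar Y+o(1)$. Among the others, at most two use only old edges, and those with two further coincidences contribute $o(1)$.

In each remaining lollipop, the new edges form one segment, and the node reached after $D$ steps is old. So its first $D$ steps or its last $g$ steps are all old, and there are $O(1)$ choices for those steps. These lollipops contribute $O(\Lambda^2(b^g+b^D)/n)=o(1)$. Therefore $\operatorname{Var}Y_{D,g}\le3\bar Y$.

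By Chebyshev's inequality, whp $|Y_{D,g}-\bar Y|\le\Lambda\max(1,\bar Y^{1/2})$ for all relevant types. The $O(t)$ sums in the profile then take $b^{O(t^2)}$ values in all. For each parity of $g$, the other coordinates take at most $n^{o(1)}b^{\Sigma}$ values, where
$$\Sigma=\frac12\sum_{i,j\ge0}(t-2i-j)_+=\frac{t^3}{24}+O(t^2).\tag{2}$$
Here $D=(L-1)K-j$, and $g$ is $2K-2i$ or $2K+1-2i$. Multiplying over the $\nu$ parities proves the lemma. $\square$

If $\alpha<1$, Lemmas 2 and 3 show that whp there are only $o(n)$ colors.

### B.3 Two nodes share a color when $\alpha<2$

Profiles of different nodes are dependent, so we first create a source of nearly independent profiles.

**Rewiring.** Put $\delta=1/(L+2)$, and fix $d_0$ so that $s=rb^{d_0}$ satisfies $12/s<\delta/4$. Fix a set $U$ of $\lfloor nb^{-2t}\rfloor$ nodes, and expose all pairs with an end at distance less than $d_0$ from $U$. Let $U'$ consist of those $u\in U$ whose exposed component is a tree containing no other node of $U$. Each $u\in U$ belongs to $U'$ whp.

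Each of these trees has $s$ unexposed half-edges, called *slots*. Cutting the whole graph at the slots leaves $n_0=s|U'|$ loose *ends*. Reassigning the ends to the slots uniformly at random preserves the law of $\pi$.

For an end $e$, let $\beta(e)$ be the profile of the lollipops that leave a root's tree through $e$ and use no other slot. It depends only on the cut graph. An *obstruction* at $u$ is a defect at $u$, or a relevant lollipop from $u$ that uses at least two slots. If $u$ has no obstruction, $Y(u)$ is the sum of $\beta$ over its $s$ ends.

**Counting obstructions.** Fix distinct $u,v\in U$ and count on the event $u,v\in U'$. The expected number of obstructions at $u$ is

- **(a)** $o(1)$ in total;
- **(b)** at most $n^{-\delta}$ for those using at least two of the $2s$ slots of $u$ and $v$;
- **(c)** at most $n^{-3}$ for those using more than 12 of these slots.

To prove this, expose both trees first and regard their nodes as visited. Then (1) still holds. We have already bounded (D2) and (D3). Any other obstruction in (b) is a single walk, which either has two coincidences or has its cycle meeting the tree of $u$. These cases contribute $\Lambda^{O(1)}b^t/n$ and $\Lambda^{O(1)}b^{2K}/n$, which proves (b). Summing the first bound over $v\in U$ and adding the other contributions proves (a).

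For (c), contract both trees to one point. The traced graph has at most one leaf and a point of degree at least 13, so it has at least six coincidences. There are at most $n^{2+o(1)}$ choices of codes, and (1) proves (c).

Now condition on the cut graph. By symmetry and Markov's inequality, whp the following hold with respect to the assignment alone: (a) holds, (b) and (c) hold with bounds $n^{-\delta/2}$ and $n^{-5/2}$, and $Y(u)\in\mathcal V$ with probability $1-o(1)$. Also, whp $|U'|=n^{1-o(1)}$.

**Matching pairs.** Assign $e$ to a given slot of $u$. Let $f(e)$ be the conditional expected number of obstructions at $u$ that use this slot and no other slot of $u$ or $v$. By (a), there is $\eta=o(1)$ such that all but $o(n_0)$ ends have $f(e)\le\eta$. Call those ends *safe*. Two $s$-tuples of ends *match* if all their ends are safe and their sums of $\beta$ agree.

Let $p$ be the probability of a match when all $2s$ ends are independent and uniform. By Cauchy–Schwarz, $p\ge(1-o(1))/|\mathcal V|\ge n^{-2+\epsilon}$ for some fixed $\epsilon>0$. Put
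$$\varphi(\xi)=\frac1{n_0}\sum_{e\text{ safe}}\exp\big(\mathrm i\langle\xi,\beta(e)\rangle\big).$$
Then $p=\int|\varphi|^{2s}$ for the uniform probability measure on the torus. If $z\le12$ of the ends are prescribed, Fourier inversion and Hölder's inequality bound the probability of a match by
$$\int|\varphi|^{2s-z}\le p^{1-z/(2s)}\le pn^{12/s}.\tag{3}$$

By (3), samples with a repeated end contribute $o(p)$, so $u$ and $v$ match with probability $(1+o(1))p$. Sampling boundedly many ends without replacement has density at most $1+o(1)$ relative to independent sampling. This remains true after $O(\Lambda)$ slots have been filled. Hence two disjoint pairs both match with probability at most $(1+o(1))p^2$, and three nodes match with probability at most $(1+o(1))p^{3/2}$. Since $|U'|^2p\to\infty$, Chebyshev's inequality gives $\Omega(|U'|^2p)$ matching pairs whp.

Finally, an obstruction at $u$ prescribes the ends in $O(\Lambda)$ slots, of which $z\ge1$ belong to $u$ or $v$. We sum, over all possible obstructions, the probability that the obstruction occurs and $u,v$ match.

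- The terms with $z=1$ total $O(\eta p)$, by safety.
- The terms with $2\le z\le12$ total $O(n^{-\delta/2}pn^{12/s})$, by (3).
- The remaining terms total at most $n^{-5/2}$.

All three bounds are $o(p)$. By Markov's inequality, whp some matching pair has no obstruction at either node. By Lemma 2, these two nodes share a color. $\square$

## C Tools for proving separation

Let $N_k(x)$ be the ball of radius $k$ under the shortest path distance kernel, and $Q_x^k$ under graph diffusion. Put $P_k(x,y)=\mathbf 1[y\in N_k(x)]$. If $f$ is a function of $c_{l-1}$ and $0\le k\le K_l$, then $P_kf$ is a function of $c_l$.

We write $T_D$ for a product of such matrices, one for each layer in a stated range, whose indices sum to $D$. Then $T_D(v,x)\ge1$ if $d(v,x)=D$, and $T_D(v,x)=0$ if $d(v,x)>D$. The row of $v$ depends only on the edges with an end at distance less than $D$ from $v$.

### C.1 Growth of neighborhoods

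Condition on a fixed partial pairing $\mathcal C$ that forms disjoint cycles on a node set $S$. We allow $S=\emptyset$ or $3\le|S|=O(1)$. A pair $u\ne v$ is *admissible* if both nodes lie in $S$ or both lie outside it.

Put $X=S\cup\{u,v\}$. The *level* of a node is its distance from $X$. Let $E_j$ consist of $\mathcal C$ and all pairs with an end at level less than $j$. A node is *clean* if it has a unique shortest path to $X$. This path defines its *ancestors* and its *root*.

For $I=\{v\}$, or for $I=S\setminus\{u,v\}$ when $S\ne\emptyset$, let $n_j$ count the clean nodes of level $j$ with root in $I$. Put $j_0=\lceil\Lambda^{1/4}\rceil$.

**Lemma 4.** *Whp, either the graph is not simple, or every admissible pair and each such $I$ satisfy*
$$n_{j_0}\ge b^{j_0-1},\qquad n_j\ge(1-1/\Lambda)\,n_{j_0}b^{j-j_0}\quad\text{for }j_0\le j\le\Lambda-j_0.\tag{4}$$

*Proof.* In step $j$, expose $E_j\setminus E_{j-1}$. There are $O(b^j)$ exposures, and each is a coincidence with conditional probability $O(b^j/n)$. A coincidence prevents at most two half-edges from producing clean children.

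Suppose that $u,v\notin S$. With probability $1-o(n^{-2})$, the first $j_0$ steps contain at most two coincidences. The set $I$ starts with at least three unpaired half-edges. For one coincidence to spoil two of these, we need a loop or double edge at $v$, or a further path of length at most 2 between nodes of $S$. The last event has probability $o(1)$ and does not depend on $u,v$. Otherwise, each coincidence costs at most $b^{j_0-1}$ nodes of level $j_0$, out of at least $3b^{j_0-1}$.

If $u,v\in S$, then $X=S$, and whp the first $j_0$ steps contain no coincidence. This proves the first bound.

By Chernoff's inequality, whp every later step has $O(b^{2j}/n+\Lambda^2)$ coincidences, simultaneously for all pairs. The total relative loss is $O\big(\sum_j(b^j/n+\Lambda^2b^{-j})\big)=O(\Lambda^2b^{-j_0})$, which is less than $1/\Lambda$. $\square$

### C.2 Independent switches

Condition on a partial pairing $M$, and let $W$ be the set of nodes that it meets. Among the unpaired half-edges at $W$, suppose that we are given:

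- disjoint sets $H_1,\dots,H_J$ of $N$ *probes* each, where $J\le\Lambda$;
- a partition of the probes into *groups* of size at most $s_1$;
- disjoint *bundles* of size at most $s_2$, containing no probes;
- for each $h\in H_i$, a union $Z_h$ of bundles with $|Z_h|\ge q_i$.

Assume that, uniformly in $i$,
$$s_1q_i=o(n),\qquad s_2|W|=o(n),\qquad \lambda_i:=Nq_i/n\ge\Lambda^3.$$

A probe $h$ is *hooked* if $z=\pi(h)\in Z_h$ and no other half-edge in the bundle of $z$ is paired into $W$. To *release* it, take a pair $\{h^*,z^*\}$ joining two distinct nodes outside $W$, neither of which has a neighbor in $W$. Then replace $\{h,z\},\{h^*,z^*\}$ by $\{h,z^*\},\{h^*,z\}$.

**Lemma 5.** *Apart from a set of probability at most $n^{-4}$, the completions of $M$ can be partitioned into cubes $\{0,1\}^A$ with the following properties. The set $A$ consists of probes from distinct groups, and $|A\cap H_i|\ge\lambda_i/\Lambda^2$ for every $i$. Changing coordinate $h$ from 0 to 1 is always a release of the hooked probe $h$.*

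*Proof.* The assumptions give $s_2=o(q_i)$, so we may shrink $Z_h$ until $q_i\le|Z_h|\le2q_i$. Give each probe $h$ its own auxiliary node outside $W$, with a chosen half-edge $h^*$. Let $W^*$ consist of $W$ and the auxiliary nodes.

Call $h$ *active* if $\{\pi(h),\pi(h^*)\}=\{z,z^*\}$, where $z\in Z_h$, the half-edge $z^*$ lies outside $W^*$, and all guards are paired outside $W^*$. The *guards* are the other half-edges in the bundle of $z$ and at the nodes of $h^*$ and $z^*$.

Conjugating $\pi$ by any of the commuting transpositions $(h\ h^*)$ preserves the set of active probes. For an active probe, this operation is a release or its inverse. So any rule that selects $A$ from the active set partitions the completions into cubes.

Fix $i$. We find active probes in $H_i$ by trials. In each trial, take a probe $h$ that is unexposed, whose auxiliary node is untouched, and whose group has had no attempt. Expose $\pi(h)$. If it lands in a previously untouched bundle of $Z_h$, make an *attempt*: expose $\pi(h^*)$ and the partners of the guards. Stop after $\lfloor N/4\rfloor$ trials or $\lceil\lambda_i/(20r)\rceil$ attempts.

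Each exposure rules out at most two probes, and the attempts rule out $O(\lambda_i(s_1+s_2))=o(N)$ more. So a probe is always available. By Chernoff's inequality, with probability $1-n^{-\omega(1)}$ each $Z_h$ is hit $O(\lambda_i)$ times. Its touched bundles then contain $O(\lambda_is_2)=o(q_i)$ half-edges. While this holds, each trial becomes an attempt with conditional probability at least $q_i/(2rn)$.

An attempt finds an active probe with conditional probability $1-O(s_2|W|/n)$. Two more applications of Chernoff's inequality give $\Omega(\lambda_i)$ active probes in distinct groups, with probability $1-n^{-\omega(1)}$.

Finally, process the indices in increasing order of $\lambda_i$. For each, greedily select $\Omega(\lambda_i/J)$ of these probes from groups not yet used. $\square$

Suppose that functions $\Phi_1,\dots,\Phi_J$ behave as follows on each cube. The function $\Phi_i$ does not depend on the coordinates in $H_{i+1},\dots,H_J$. In the coordinates in $H_i$, it is either strictly monotone or affine with nonzero coefficients.

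After reversing some coordinates, the zero set of $\Phi_i$ in the coordinates in $H_i$ is an antichain. By Sperner's theorem, an antichain in $\{0,1\}^a$ has density at most $a^{-1/2}$ (this is the argument of [13]). Revealing the coordinates in order gives
$$\Pr(\Phi_1=\dots=\Phi_J=0\mid M)\le\prod_{i}\Lambda\lambda_i^{-1/2}+n^{-4}.\tag{5}$$

We apply (5) at several levels $m$, with $E_{m-1}\subseteq M\subseteq E_m$ and with functions determined by $E_m$. In each application, (4) implies that $M$ has the required probes and bundles. The event that $M$ has them and the functions vanish is determined by $E_m$, and its probability given $E_{m-1}$ obeys (5). Therefore **the bounds at different levels multiply**.

## D Proof of Theorem 1: enough hops

### D.1 Switches that open a short cycle

Take $S=\emptyset$ and a level $j_0<m\le\Lambda-j_0$, and assume (4). At each clean node of level $m-1$ with root $v$, reserve one half-edge outside $E_{m-1}$ as its *handle*. Obtain $M$ from $E_{m-1}$ by exposing the partners of all other half-edges of level $m-1$.

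Call such a node *good* if:

- its handle is unpaired in $M$;
- its other $b-1$ forward half-edges lead to nodes of level $m$ that $M$ meets only once;
- no ancestor of level at least $j_0$ has an edge within its own level.

View the clean nodes with root $v$ from level $j_0$ onward as part of a complete $b$-ary forest. By (4), at most a fraction $1/\Lambda$ of the positions at level $m$ are missing. A node that lacks a clean child accounts for a missing subtree containing a fraction $1/b$ of the level-$m$ positions below it, and these subtrees are disjoint. Hence all but a fraction $b/\Lambda$ of the positions at level $m-1$ are good.

For $3\le\kappa\le m-j_0$, two positions at level $m-1$ are *$\kappa$-cousins* if their last common ancestor has level $m-\kappa$. Each position has $(b-1)b^{\kappa-2}$ of them. By double counting, for all but a fraction $O(1/\Lambda)$ of the positions, at least three quarters of the $\kappa$-cousins are good.

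We take probes from the handles of good nodes that are first children. There are two kinds.

- For an **even probe of order $\kappa$**, each good $\kappa$-cousin supplies one bundle: the $b$ unpaired half-edges at a fixed exposed child of that cousin.
- For an **odd probe of order $\kappa$**, each good $\kappa$-cousin that is not a first child supplies its handle as a bundle of size one.

For any $J\le\Lambda$ combinations of order and kind, we can choose disjoint probe sets with $N=\Omega(b^m/J)$ and $q=\Theta(b^\kappa)$. Thus $\lambda=\Omega(b^{m+\kappa-\Lambda}/J)$. Also, $s_2=b$ and $|W|=O(b^m)=o(n)$.

**Lemma 6.** *Let $1\le k\le m$. Release a probe of order $\kappa$ at a node $x$, and let $\bar x$ be the ancestor of $x$ at level $m-k$. For an odd probe, assume that $m-k\ge j_0$. Consider $|N_k(w)|$ and the number $e_k(w)$ of edges inside $Q_w^{k-1}$, for all $w$ of level at most $m-k$. They can change only if $k\ge\kappa$ and $w=\bar x$. In that case:*

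1. *An even release increases $|N_k(w)|$ by 1.*
2. *An odd release decreases $e_k(w)$ by 1. It increases $|N_k(w)|$ by 2 under the shortest path distance kernel, and leaves it unchanged under graph diffusion.*

*Proof.* Let $x'$ be the cousin involved, with ancestor $\bar x'$ at level $m-k$. Then $\bar x=\bar x'$ exactly when $k\ge\kappa$. A walk of length at most $k$ from $w$ can use an edge outside $E_{m-1}$ only as its last step, after going up one level in every earlier step. So only $\bar x$ and $\bar x'$ can be affected.

Before an even release, $x$ and $x'$ have a common neighbor $y$ at level $m$, which has no other neighbor at level $m-1$. Afterward, $x$ has a new private neighbor in place of $y$. The set $N_k(\bar x)$ gains this node, and it loses $y$ unless $\bar x=\bar x'$.

An odd release deletes the edge $xx'$ and gives each of $x,x'$ a new private neighbor. A walk of length $k$ from $\bar x$ to $x'$ has exactly one step within a level. This step ends at $x'$ or at one of its ancestors, so by goodness it is $xx'$. Hence $N_k(\bar x)$ exchanges $x'$ for a new node, and $N_k(\bar x')$ exchanges $x$ for a new node. The exception is the shortest path distance kernel with $\bar x=\bar x'$, where $x$ and $x'$ stay in the ball.

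Finally, $xx'$ lies inside $Q_w^{k-1}$ exactly when $w=\bar x=\bar x'$. $\square$

### D.2 Multiplying the bounds

Consider all $(D,\kappa)$ with
$$D\le(L-1)K,\qquad \kappa\le K,\qquad D+2\kappa\ge\Lambda+j_0.$$
At level $m=D+\kappa$, use even probes of order $\kappa$ with the node statistic $f=|N_\kappa|\bmod2$. When $\nu=2$, also use odd probes of order $\kappa$, with $f=|N_\kappa|$ for SPD and $f=e_\kappa$ for KP. For each of these statistics, put
$$\Phi=(T_Df)(v)-(T_Df)(u),$$
where $T_D$ uses layers $2,\dots,L$. This function is determined by $E_m$, and it vanishes if $c_L(u)=c_L(v)$.

At a fixed level $m$, group the probes by their ancestor at level $m-K$. Then $s_1q=O(b^{2K})=o(n)$, since $L\ge2$. By Lemma 6, each value $f(w)$ in $\Phi$ depends on at most one coordinate of a cube. The weights are fixed by $M$, so $\Phi$ is affine.

List the probe sets by increasing order, with even before odd. By Lemma 6, each $\Phi$ ignores the later sets. It has nonzero coefficients on its own set, because $T_D(v,\bar x)\ge1$ and $T_D(u,\bar x)=0$. Thus (5) applies with $\lambda\ge b^{D+2\kappa-\Lambda}/\Lambda$.

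At one level, the product in (5) is $b^{-O(t^2)}$, so the term $n^{-4}$ is negligible. There are $O(t^2)$ statistics in all, and $j_0=o(t)$. Multiplying over the levels and using (2), we get
$$\Pr\big(\text{(4) holds and }c_L(u)=c_L(v)\big)\le\Lambda^{O(t^2)}\,b^{-(1+o(1))\nu t^3/24}=n^{-\alpha+o(1)}.$$
If $\alpha>2$, Lemma 4 and a union bound give separation. If $\alpha>1$, Markov's inequality shows that whp only $o(n)$ pairs share a color. Together with Appendix B, this proves Theorem 1. $\square$

## E Proof of Theorem 2

Put $\tau=\lceil3\sqrt\Lambda\rceil$. Call layer $l$ *wide* if $K_l\ge6\tau$ and $R_l\ge\Lambda+6\tau$. We will apply (5) at $\tau$ levels, with $J=1$, singleton groups and $\lambda\ge b^\tau$. The resulting bound for a pair of nodes is
$$(2\Lambda b^{-\tau/2})^\tau=o(n^{-2}).\tag{6}$$

### E.1 A wide layer

**Lemma 7.** *If some layer $l$ is wide, the network separates $G$ whp.*

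*Proof.* Put $m_0=\min(K_l+\dots+K_L,\lfloor\Lambda\rfloor-\tau)$. For $m_0-\tau<m\le m_0$, put $k=\min(K_l,m)$ and $\kappa=k-\tau$. For either value of $m_0$, we have $m+\kappa\ge\Lambda+2\tau$ and $m-\kappa\ge j_0$. Also, $m-k\le K_{l+1}+\dots+K_L$.

Use the even probes of order $\kappa$ from Appendix D.1. Take $f=|N_k|$ and $\Phi=(T_{m-k}f)(v)-(T_{m-k}f)(u)$, where $T_{m-k}$ uses the layers after $l$. By Lemma 6, every release strictly increases $\Phi$. Now (6) and Lemma 4 finish the proof. $\square$

### E.2 Marking short cycles

**Lemma 8.** *Fix $K$. The following hold whp.*

1. *If $G$ has no cycle detected at hop $K$, a layer with at most $K$ hops keeps a constant coloring constant.*
2. *Otherwise, let $k\le K$ be the least hop at which a cycle of $G$ is detected. The cycles detected at hop $k$ are disjoint. Their node set is a union of color classes after any layer with at least $K$ hops.*

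*Proof.* Compare the hop sizes of $x$ up to hop $k$, and for KP its peripheral edge counts, with those in $\mathbb T$. They differ exactly when, for some $\gamma\ne1$, the displacement $d(x,\gamma x)$ is

- at most $2k$, for SPD;
- even and at most $2k$, for GD;
- at most $2k+1$, for KP.

Necessity follows as in Lemma 1. For sufficiency, take a shortest such displacement. Its midpoint gives two identified nodes or a peripheral edge.

Whp, every neighborhood of bounded radius contains at most one cycle. The short displacements are then $2d(x,C)+i|C|$, for a cycle $C$ and $i\ge1$. This gives Definition 3 and part 1. For the least $k$, the inequality forces $d(x,C)=0$, which gives part 2. $\square$

### E.3 Spreading the marks

**Lemma 9.** *Suppose that no layer is wide, that $R_l\ge\Lambda+70\sqrt\Lambda$, and that $K_l\ge K$ for a fixed $K$. Whp, if $G$ has a cycle detected at hop $K$, the network separates $G$.*

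*Proof.* Lemma 8 gives a nonempty family $\mathcal C$ of disjoint short cycles whose node set $S$ is a union of classes of $c_l$. The size of $S$ is bounded in probability. Over all families of a given bounded size, $\sum_{\mathcal C}\Pr(\mathcal C\subseteq\pi)=O(1)$.

It therefore suffices to condition on one such family being present, and to show that the statistics below distinguish all admissible pairs whp on the event (4). Other pairs are already distinguished by $c_l$.

**The statistics.** Since layer $l$ is not wide, $K_l<6\tau$, and so $K_{l+1}+\dots+K_L\ge\Lambda+11\tau$. Fix an integer $j$ with $\Lambda/2+4\tau<j\le\Lambda/2+5\tau$. Choose $0\le k_i\le K_i$ for $i>l$ with sum $2j+1$. Let layer $i$ contain the middle step. Write $2j+1=a+k+e$, where $k=k_i$, and $a,e\le j$ are the sums before and after layer $i$.

We claim that
$$a-k\ge2\tau\quad\text{and}\quad a\ge\Lambda/4.\tag{7}$$
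If $K_i<6\tau$, both follow from $a+k>j$. Otherwise $2k+e\le R_i<\Lambda+6\tau$, so $a-k=2j+1-(2k+e)>2\tau$. The second bound again follows from $a+k>j$.

With $T_e$ using the layers after $i$, define
$$\Psi(w)=\sum_{x,y}T_e(w,x)\,P_k(x,y)\,\mathbf 1[d(y,S)\le a].$$
When $S$ is a union of classes of $c_l$, this is a function of $c_L(w)$.

Let $w\in\{u,v\}$. The first and last factors are determined by $E_j$. Consider a walk of length at most $k$ from $x$ to $y$ when these factors are nonzero. It extends to a walk of length at most $2j+1$ from $w$ to $S$. Such a walk lies in $E_j$, except possibly for a *middle edge* between two nodes of level $j$. If it has a middle edge, its two halves are shortest paths to $X$. In particular, $E_{j+1}$ determines $\Psi(u)$ and $\Psi(v)$.

**The switches.** Obtain $M$ from $E_j$ by exposing all half-edges at the nodes of level $j$ that are not clean. The probes are the unpaired half-edges at clean nodes of level $j$ with root $v$. Each clean node $y$ of level $a$ with root in $S\setminus\{u,v\}$ defines a bundle: the unpaired half-edges at its clean descendants of level $j$.

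By (4), there are $\Omega(b^j)$ probes and $\Omega(b^j)$ half-edges in bundles. By (7), $s_2|W|=O(b^{2j-a})=o(n)$.

For a probe $h$, let $x$ be the ancestor at level $e$ of its node. Let $Z_h$ consist of the bundles whose node $y$ is at distance more than $k$ from $x$ in $M$. By (7), this excludes only $O(b^kb^{j-a})=o(b^j)$ half-edges. Hence $\lambda=\Omega(b^{2j}/n)$, which exceeds $b^\tau$.

A release deletes one possible middle edge and creates none. Both ends of the deleted edge are clean and have roots other than $u$, so $\Psi(u)$ is unchanged. No term of $\Psi(v)$ increases.

Consider the term of $\Psi(v)$ given by the probe's ancestor $x$ and the bundle's node $y$. It is positive before the release. Afterward, a walk of length at most $k$ from $x$ to $y$ cannot lie in $M$, by the choice of $Z_h$. Its middle edge would therefore pair a half-edge of the bundle of $y$ into $W$, and no such pair remains. So the term becomes zero.

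Thus every release strictly increases $\Psi(u)-\Psi(v)$. Applying (5) at level $j+1$ for the $\tau$ values of $j$ gives (6). A union bound and Lemma 4 finish the proof. $\square$

### E.4 Completing the proof

By passing to subsequences, we may assume that each of $K^-,K^+$ is constant or tends to infinity. We may also assume that a wide layer exists for all $n$ or for none.

For the lower bound, the case $K^-=0$ is trivial. Otherwise, fix $1\le K\le K^-$. By Lemma 7, or by Lemma 9 and the Poisson limit, the probability of separation is at least $1-e^{-\mu(K)}-o(1)$. Take $K=K^-$ if $K^-$ is constant, and let $K\to\infty$ otherwise.

For the upper bound, we may assume that $K^+$ is constant. With probability $e^{-\mu(K^+)}+o(1)$, no cycle is detected at hop $K^+$. By Lemma 8, the coloring then stays constant until the first layer $l$ with $K_l>K^+$. If there is no such layer, we are done. Otherwise, the final partition is the one produced by the schedule $(K_l,\dots,K_L)$.

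Every reach in this shorter schedule is at most $\Lambda-3\log_b\Lambda$. For layers with $K_i>K^+$, this is the definition of $K^+$. For the others, $K_i<K_l$ gives $R_i\le R_l$.

A visible element therefore has $D+g\le\Lambda-3\log_b\Lambda+1$. Its walk extends to a non-backtracking walk of length $\lfloor\Lambda-3\log_b\Lambda\rfloor+1$ with a coincidence. By (1), a given node starts such a walk with probability $O(1/\Lambda)$. By Lemma 1, whp the shorter schedule gives the tree color to all but $o(n)$ nodes, so it does not separate $G$. $\square$
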